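# A Sharp Ceiling and an All-or-Nothing Threshold for Unlabeled Data in Linear Regression with Bounded Signal Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised estimators can predict better than least squares even when the linear model is correct. We determine how large this advantage can be, and how much unlabeled data it requires, without assuming Gaussian covariates. The setting is linear regression in dimension $p$ with Gaussian noise, a bound on the signal variance, and squared prediction loss capped at four times that bound.

Suppose that an estimator which knows the covariate distribution reduces the worst-case error to a fraction $\delta\le 1/2$ of the signal bound with $n$ labels. We prove that, for every distribution with a finite and invertible second moment matrix, least squares does the same with $(\log p/\log(1/\delta)+O(1))\,n$ labels. No supervised method guarantees a smaller factor, apart from the additive constant, and a mixed semi-supervised estimator realizes this saving on an explicit family.

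We then consider all distributions with leverage at most $K$, where $K\ge p+1$, and a number of labels proportional to $K$. As $p\to\infty$, the minimax error jumps when the total number of observations crosses $K\log p$. Below this threshold no method improves on predicting zero. Above it, the minimax error is the same as with a known distribution. The same threshold governs mixed estimators in generalized linear models whose link has derivative between two positive constants.

**MSC:** Primary 62J05, 62C20; secondary 62J12.

**Keywords:** Semi-supervised regression, predictive modeling, minimax error, total information, phase transition.

## 1. Introduction

In many prediction problems covariates are plentiful and responses are expensive. Semi-supervised learning (SSL) tries to replace some of the responses by additional covariates, and a natural measure of its success is the number of labels it saves. For classification, this measure was studied by Ben-David, Lu and Pál [2], Darnstädt, Simon and Szörényi [6], and Golovnev, Pál and Szörényi [11]. These papers compare a supervised learner with one that is told the covariate distribution. The last of them finds a logarithmic separation for the coordinate functions on the Boolean cube.

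In parametric regression, one line of work uses unlabeled data to improve estimation under misspecification, sparsity or missing covariates [1, 3, 4, 18]. Another asks whether they help when the model is correct and has no further structure. With unrestricted coefficients they do not, since ordinary least squares (OLS) is minimax even for a known covariate distribution [15].

With a limited signal, the picture changes. Yuval and Rosset [22, 23] mix the empirical loss with a loss computed from the covariate distribution. For linear models with very general covariates, they show that a suitably tuned mixture improves on OLS. Most of their analysis assumes *total information*, meaning that the covariate distribution is known. Their work leads to two questions:

1. How many labels can total information save, if all estimators and all covariate distributions are allowed?
2. How many unlabeled observations does it take to replace total information?

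For Gaussian covariates the saving is modest. Let $r^2$ bound the signal variance, let $\sigma^2$ be the noise variance, and ask for prediction error $\delta r^2$. OLS needs about $(1+\sigma^2/(\delta r^2))p$ labels. Dicker's limiting minimax formula [8] implies that total information reduces this number by the factor $1/(1-\delta)$; see [7] for equivariant estimation with unknown covariance. Pathak, Wainwright and Xiao [17] characterize the minimax error for an arbitrary design up to a constant, but their estimator depends on the design distribution.

In this paper, we answer both questions in the minimax sense for the linear model (LM), under the capped loss defined below. For $\delta\le1/2$, the largest possible saving is the factor
$$
\frac{\log p}{\log(1/\delta)}+O(1),
$$
where the remainder is bounded by a universal constant. The upper bound compares OLS with the best total-information estimator separately for each distribution. It needs no moments beyond the second. The lower bound applies to all supervised predictors, including nonlinear ones.

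For the second question we consider the class of distributions with leverage at most $K$. It is well known that order $K\log p$ observations make the sample covariance stable [5, 21]. It is less clear that prediction needs so many, because nonlinear predictors remove such logarithms when the response is bounded [9, 16]. We prove that under a bound on the signal variance, $K\log p$ is the exact threshold for all predictors, and that almost all of these observations can be unlabeled. This contrasts with the Gaussian calculations in [23, Appendix B], where the error improves gradually as the unlabeled sample grows.

The proofs draw on several existing ideas. The expected posterior variance is the functional studied in [17]. We use it as a potential, in the spirit of the resolvent method of Srivastava and Vershynin [19] and of Karger's sampling argument for matroids [14]. Including the test point in the design follows Forster and Warmuth [9]. The main new step is to show that any successful total-information estimator forces this potential to contract at a precise rate, and that the contraction can be iterated until the prior is no longer needed.

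### 1.1. Setup and notations

The training sample is $T=(X,Y,Z)$. The $n$ rows of $X$ and the $m$ rows of $Z$ are independent draws from a distribution $P_x$ on $\mathbb R^p$. Our only standing assumption on $P_x$ is that $\Sigma=\mathbb E[xx^t]$ is finite and positive definite. We write $|\cdot|$ for the Euclidean norm and $\|\beta\|_\Sigma^2=\beta^t\Sigma\beta$.

Except in Section 3.2, the responses satisfy
$$
y_i=x_i^t\beta+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma^2),\qquad \|\beta\|_\Sigma\le r,
$$
where $\sigma,r>0$ and the errors are independent of each other and of the covariates. For centered covariates, $\|\beta\|_\Sigma^2$ is the variance of the signal. The constraint is invariant under linear changes of coordinates, so it favors no direction.

A predictor $f_T$ may be randomized, and need not be linear. Its relative loss and worst-case error are
$$
L(f_T)=\frac{\mathbb E_{x_0}\big(f_T(x_0)-x_0^t\beta\big)^2}{r^2},
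\qquad
R(f_T,P_x)=\sup_{\|\beta\|_\Sigma\le r}\mathbb E_T\min\{L(f_T),4\}.
$$
Predicting zero has error $1$. The cap is there because OLS can have infinite expected loss. We denote OLS by $\hat\beta$, and define it arbitrarily when $X^tX$ is singular.

Let $R^*(P_x,n)$ be the infimum of $R$ over predictors that use $n$ labels and know $P_x$, $r$ and $\sigma$. Such a predictor can be projected in $L_2(P_x)$ onto the set $\{x\mapsto x^t\theta:\|\theta\|_\Sigma\le r\}$, after which its loss is at most $\min\{L,4\}$. Thus the cap has no effect on $R^*$, which is the ordinary minimax error under total information.

Our basic mixed estimator is
$$
\beta_\lambda=(X^tX+\lambda\Sigma)^{-1}X^tY,\qquad \lambda>0. \tag{1}
$$
For $\lambda=n\alpha/(1-\alpha)$, this is $1-\alpha$ times the loss-mixed estimator of [23] with mixing ratio $\alpha$, with their centering term omitted.

### 1.2. Outline of the paper

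Section 2 determines the largest saving that total information can provide, and extends the logarithmic upper bound to arbitrary norms. Section 3 locates the threshold for a finite unlabeled sample, first for the LM and then for mixed estimators in generalized linear models (GLM). Section 4 discusses the scope of the results. All proofs are in Appendix A.

## 2. The value of total information

A good total-information estimator may be elaborate, and may exploit any feature of $P_x$. The first theorem shows that its existence alone gives a guarantee for OLS.

**Theorem 2.1.** *There is a universal constant $C$ such that the following holds for all $p$, $P_x$, $\sigma$ and $r$. Suppose that $R^*(P_x,n)\le\delta$, where $0<\delta\le1/2$. If $j\ge1$ is an integer and*
$$
N\ge n\left(\frac{\log p}{\log(1/\delta)}+7+j\right),
$$
*then OLS with $N$ labels satisfies $R(\hat\beta,P_x)\le C\delta/j$.*

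The proof is in Appendix A.1. Taking $j\ge C$ brings the error of OLS down to $\delta$.

The theorem also limits what can be gained from other assumptions linking $\beta$ to $P_x$. It applies whenever the permitted set of coefficients contains a $\|\cdot\|_\Sigma$-ball of radius $r$, because a total-information estimator can subtract the center of that ball.

The next theorem shows that the leading term cannot be reduced, even if OLS is replaced by any other method.

**Theorem 2.2.** *Let $p\ge21$, $0<\delta\le1/2$ and $\sigma,r>0$. There are an integer $n$ and a family $\{P_u:u\in\mathbb R^{p-1}\}$ of centered covariate distributions with the following properties.*

*(a) With $n$ labels and total information, the mixed estimator (1) with $\lambda=1$ has $R(\beta_\lambda,P_u)\le\delta$ for every $u$.*

*(b) Every predictor that is not told $u$, and uses at most*
$$
n\cdot\frac{\log p-3}{\log(1/\delta)}
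$$
*observations, labeled or not, has $R(f_T,P_u)>1/2$ for some $u$.*

The proof is in Appendix A.2. The family is essentially a categorical design with $p$ levels, in which an unknown combination $u$ of the other covariates is added to the first one.

An estimator that knows $\Sigma$ can undo this change of coordinates. It then suffices to have seen a fraction $1-\delta$ of the levels. Without that knowledge, a single unseen level leaves a coordinate of $u$ undetermined, and this can spoil the whole prediction. The two sample sizes are therefore the times needed to collect most of the levels and all of the levels.

To combine the theorems, fix $\sigma$ and $r$. Let $S(p,\delta)$ be the infimum of the numbers $s\ge0$ for which some supervised method has this property: for every $P_x$ and $n$ with $R^*(P_x,n)\le\delta$, its error is at most $\delta$ at every sample size $N\ge sn$.

**Corollary 2.1.** *There is a universal constant $C$ such that, for all $p$, $\sigma$, $r$ and $0<\delta\le1/2$,*
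$$
\left|S(p,\delta)-\frac{\log p}{\log(1/\delta)}\right|\le C .
$$

The upper bound follows from Theorem 2.1. The lower bound follows from Theorem 2.2 for $p\ge21$, and is trivial for smaller $p$. In particular, the saving is unbounded at any fixed $\delta\le 1/2$ as $p$ grows, but bounded when $\delta$ is a fixed negative power of $p$.

The logarithmic upper bound is not special to squared loss. It holds whenever one norm measures both the signal and the error, at the cost of a constant in the accuracy.

**Proposition 2.1.** *Let $\|\cdot\|$ be any norm on $\mathbb R^p$, possibly depending on $P_x$, and let $0<\varepsilon\le1/40$. Suppose that some estimator $\beta_T$ with $n$ labels and total information satisfies*
$$
\mathbb P(\|\beta_T-\beta\|>\varepsilon r)\le1/20\quad\text{whenever }\|\beta\|\le r.
$$
*Then OLS with $N\ge Cn\log(2p)$ labels satisfies $\mathbb P(\|\hat\beta-\beta\|>120\,\varepsilon r)\le1/20$ for every $\beta$, where $C$ is universal.*

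The proof is in Appendix A.3. Examples include the $L_1(P_x)$ norm of the regression function, the prediction norm under a different test distribution, and any norm on the coefficients.

## 3. Replacing total information by a finite sample

We now ask how much unlabeled data is needed to obtain the benefit of total information. We restrict the size of the covariates, and nothing else about their distribution.

**Assumption 1.** *The leverage satisfies $x^t\Sigma^{-1}x\le K$ almost surely.*

The mean leverage is $p$, so necessarily $K\ge p$. Let $\mathcal P_K$ be the class of distributions satisfying Assumption 1. Define
$$
\mathcal R(n,m)=\inf_{f_T}\sup_{P_x\in\mathcal P_K}R(f_T,P_x),
\qquad
\mathcal R(n,\infty)=\sup_{P_x\in\mathcal P_K}R^*(P_x,n).
$$
The infimum is over predictors that use $n$ labeled and $m$ unlabeled observations. They may know $K$, $r$ and $\sigma$. Clearly $\mathcal R(n,\infty)\le\mathcal R(n,m)\le1$.

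### 3.1. Asymptotic minimax error in the LM

For $\kappa,\nu\ge0$, put
$$
F(\kappa,\nu)=\mathbb E\left[\frac{\nu}{\nu+D}\right],\qquad D\sim\text{Poisson}(\kappa),
$$
with $0/0=1$. This function is continuous, $F(\kappa,0)=e^{-\kappa}$, and $F(\kappa,\nu)\to0$ as $\kappa\to\infty$.

**Theorem 3.1.** *Let $p\to\infty$, allow $n,m,K,\sigma,r$ to depend on $p$, and assume $K\ge p+1$. Fix $0<\varepsilon<1$.*

*(a) If $n+m\le(1-\varepsilon)K\log p$, then $\mathcal R(n,m)\to1$.*

*(b) Suppose that $n/K\to\kappa\in(0,\infty)$ and $\sigma^2p/(r^2K)\to\nu\in[0,\infty)$. If $n+m\ge(1+\varepsilon)K\log p$, then*
$$
\lim\mathcal R(n,m)=\lim\mathcal R(n,\infty)=F(\kappa,\nu).
$$

*Both statements also hold without the cap on the loss.*

The proof is in Appendix A.4. Below the threshold, even labeling every observation gives no improvement over predicting zero. Above it, labels on a vanishing fraction of the observations give a small error once $\kappa$ is large, and further unlabeled data add nothing to the limiting minimax error.

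For example, take $K=2p$ and let both sample sizes be proportional to $p$. Then the minimax error tends to $1$, however large the ratios $n/p$ and $m/p$ are.

### 3.2. Mixed estimators in the LM and GLM

The predictor that proves Theorem 3.1(b) is nonlinear in $x_0$ and is not intended for computation. We next show that the mixed estimators themselves reach their total-information behavior at the same threshold.

Let $g=G'$ be a link function with
$$
g(0)=0,\qquad 0<a\le g'\le b<\infty. \tag{2}
$$
The first condition can be arranged by shifting the response. Let $\Lambda$ be any finite convex function determined by $(X,Y)$. For $\lambda>0$, define
$$
\beta^{\infty}=\arg\min_\theta\Big\{\Lambda(\theta)+\lambda\,\mathbb E_xG(x^t\theta)\Big\},
\qquad
\beta^{Z}=\arg\min_\theta\Big\{\Lambda(\theta)+\frac\lambda m\sum_{i=1}^mG(z_i^t\theta)\Big\}.
$$
If the second problem has no unique solution, define $\beta^Z$ arbitrarily. This form includes (1), and it includes the loss-mixed GLM estimator of [23] for every $\alpha\in(0,1]$.

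**Theorem 3.2.** *For each $\varepsilon>0$ there is $c=c(\varepsilon)>0$ such that, under Assumption 1 and (2), if $p\ge2$ and $m\ge(1+\varepsilon)K\log p$, then for every $\eta>0$,*
$$
\mathbb P\Big(\|\beta^Z-\beta^\infty\|_\Sigma>\eta\|\beta^\infty\|_\Sigma\Big)
\le p^{-\varepsilon/2}+\frac{b^2}{a^2c^2\eta^2\log p}.
$$

The bound is uniform in the mixing weight and the number of labels. The following estimates show that order $K$ labels suffice for the total-information versions when $\sigma^2p/(r^2K)$ is bounded.

**Proposition 3.1.** *Suppose that Assumption 1 holds.*

*(a) In the LM, with $\lambda=\sigma\sqrt{pK}/(2r)$,*
$$
R(\beta_\lambda,P_x)\le e^{-n/K}+\sqrt{\sigma^2p/(r^2K)} .
$$

*(b) Suppose that $\mathbb E[y\mid x]=g(x^t\beta)$ with $g$ satisfying (2), $\operatorname{Var}(y\mid x)\le\sigma^2$ and $\|\beta\|_\Sigma\le r$. For $\Lambda(\theta)=-\theta^tX^tY/n$ and $\lambda=1$,*
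$$
\mathbb E\|\beta^\infty-\beta\|_\Sigma^2\le\frac{b^2r^2K+\sigma^2p}{a^2n}.
$$

Both results are proved in Appendix A.5. Together they show that, in the setting of Theorem 3.1(b) with $\nu=0$, the estimator (1) with $\Sigma$ replaced by $Z^tZ/m$ is asymptotically minimax.

The proof of Theorem 3.1(a) does not use the conditional law of $y$ given $x^t\beta$. Hence $K\log p$ is also the threshold for estimating the linear predictor in every GLM satisfying (2).

## 4. Discussion

Unlabeled data can have a large effect in a correctly specified linear model. With only a bound on the signal variance, they can save an unbounded factor in labels relative to every supervised method. That factor is nevertheless at most logarithmic in the dimension, and the simple mixed estimator (1) attains the largest possible value.

The lower bounds use designs with many rare levels, and place no restriction on the condition number of $\Sigma$. They explain why Gaussian calculations can understate both the value of unlabeled data and the amount required. They do not say that a typical data set exhibits the extreme saving. Likewise, Theorem 3.1 concerns the worst case over $\mathcal P_K$. It does not assert that $K\log p$ observations reproduce $R^*(P_x,n)$ for each individual distribution.

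For GLMs we have located the threshold under condition (2), but have not proved an analogue of Theorem 2.1. Its proof relies on exact Gaussian updating. Whether a logarithmic ceiling holds for nonlinear links remains open, as does the effect of a bound on the condition number.

## Appendix A. Proofs

### A.1. Proof of Theorem 2.1

By changing coordinates and rescaling the response, we may assume $\Sigma=I$ and $r=1$. Write $B_\rho$ for the Euclidean ball of radius $\rho$.

By the projection in Section 1.1, there is an estimator with values in $B_1$ whose mean squared error is at most $\delta$ throughout $B_1$. (The infimum defining $R^*$ is attained, by weak compactness of the set of such estimators and convexity of the risk.)

For every $\rho>0$ we obtain an estimator $\theta_\rho$ with values in $B_\rho$ such that
$$
\sup_{\beta\in B_\rho}\mathbb E|\theta_\rho-\beta|^2\le\delta\max\{1,\rho^2\}. \tag{3}
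$$
For $\rho\le1$, project the original estimator onto $B_\rho$. For $\rho>1$, divide the responses by $\rho$, add independent $N(0,\sigma^2(1-\rho^{-2}))$ noise, apply the original estimator, and multiply by $\rho$.

For a sample of size $n$, put $J=X^tX/\sigma^2$. For $\Omega\succ0$, define
$$
\Phi(\Omega)=\mathbb E\operatorname{tr}(\Omega^{-1}+J)^{-1}.
$$
This is the Bayes risk under the prior $N(0,\Omega)$.

**Lemma A.1.** *Let $q=\operatorname{tr}\Omega$. Under the assumptions of Theorem 2.1:*

*(i) $\Phi(\Omega)\le\delta q+13q^{2/3}+5$ if $\Omega\preceq I$;*

*(ii) $\Phi(\Omega)\le10\delta(1+q)$;*

*(iii) $\Phi(\Omega)\le q-c_0q^2/(\delta+q)$, for a universal $c_0>0$.*

*Proof.* (i) Draw $\beta\sim N(0,\Omega)$ and let $Q=|\beta|^2$. Then $\mathbb EQ=q$ and $\operatorname{Var}Q=2\operatorname{tr}\Omega^2\le2q$. Take $d=1+q^{2/3}$ and $\rho^2=q+d$.

On $\{Q>\rho^2\}$ we have $|\theta_\rho-\beta|^2\le4Q$. By Chebyshev's inequality,
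$$
\mathbb E[Q;\,Q>\rho^2]
=q\,\mathbb P(Q-q>d)+\mathbb E[Q-q;\,Q-q>d]
\le\frac{2q^2}{d^2}+\frac{2q}{d}
\le2q^{2/3}+2q^{1/3}.
$$
The Bayes risk is at most the average risk of $\theta_\rho$. Hence (3) gives
$$
\Phi(\Omega)\le\delta q+1+9q^{2/3}+8q^{1/3}.
$$
Now use $8q^{1/3}\le4+4q^{2/3}$.

(ii) A comparison of this kind appears in [17]; we give a short derivation. Suppose first that $q\le1$, and work in a basis where $\Omega=\operatorname{diag}(\omega_j)$.

Give the coordinates of $\beta$ independent densities proportional to $\cos^2(\pi\beta_j/(2\sqrt{\omega_j}))$ on $[-\sqrt{\omega_j},\sqrt{\omega_j}]$. This prior is supported in $B_1$, and its Fisher information is $\pi^2\Omega^{-1}$.

The matrix van Trees inequality [10] bounds the mean squared error matrix below by the inverse of the sum of the data and prior information. Applying it conditionally on $X$ gives
$$
\delta\ge\mathbb E\operatorname{tr}(J+\pi^2\Omega^{-1})^{-1}\ge\Phi(\Omega)/\pi^2 .
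$$
For $q>1$, use $\Phi(\Omega)\le q\,\Phi(\Omega/q)$.

(iii) Write $\Delta(\Omega)=q-\Phi(\Omega)$, and first take $q=4\delta$. Draw $\beta\sim N(0,\Omega)$. Given the data, $\beta=\mu+\xi$, where $\xi$ is a centered Gaussian vector and $\mathbb E|\mu|^2=\Delta(\Omega)$.

Let $\rho_0=\sqrt{2\delta}$ and $w(s)=(1-10|s-0.9|)_+$. For $\rho\ge\rho_0$, set $\Psi(\beta)=w(|\beta|/\rho)\beta$. This map is odd and $11$-Lipschitz. Since $\xi$ is symmetric, $|\mathbb E[\Psi(\beta)\mid X,Y]|\le11|\mu|$. Therefore
$$
\mathbb E[\theta_\rho^t\Psi(\beta)]\le11\rho\sqrt{\Delta(\Omega)}. \tag{4}
$$

By (3), the risk of $\theta_\rho$ on $B_\rho$ is at most $\rho^2/2$. Wherever $w(|\beta|/\rho)>0$ we have $0.8\rho\le|\beta|\le\rho$, and so
$$
\mathbb E[\theta_\rho^t\beta\mid\beta]\ge|\beta|\big(|\beta|-\rho/\sqrt2\big)\ge0.07\rho^2 .
$$
Together with (4), this yields
$$
0.07\,\rho\,\mathbb Ew(|\beta|/\rho)\le11\sqrt{\Delta(\Omega)}\qquad(\rho\ge\rho_0). \tag{5}
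$$

Since $\mathbb E|\beta|^4\le3q^2$, the Paley–Zygmund inequality gives $\mathbb P(|\beta|\ge\rho_0)\ge1/12$. Average (5) over the probability density $\rho_0/\rho^2$ on $[\rho_0,\infty)$. We have
$$
\int_{\rho_0}^\infty\rho\,\mathbb Ew(|\beta|/\rho)\frac{\rho_0}{\rho^2}\,d\rho
=\rho_0\,\mathbb E\int_0^{|\beta|/\rho_0}\frac{w(s)}s\,ds
\ge\frac{\rho_0}{120}.
$$
Thus $\Delta(\Omega)\ge c_1\delta$ whenever $\operatorname{tr}\Omega=4\delta$, with $c_1>0$ universal.

To pass to other traces, put $A=\Omega^{1/2}J\Omega^{1/2}$. For $s>0$,
$$
\Delta(s\Omega)=s\,\mathbb E\operatorname{tr}\big[\Omega\, sA(I+sA)^{-1}\big]\ge s\min\{s,1\}\Delta(\Omega).
$$
A matrix of trace $q$ corresponds to $s=q/(4\delta)$, which proves (iii). $\square$

Split the $N$ observations into independent blocks of size $n$, with information matrices $J_1,J_2,\dots$. Set
$$
\Omega_k=(I+J_1+\dots+J_k)^{-1},\qquad q_k=\mathbb E\operatorname{tr}\Omega_k .
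$$
Then $q_0=p$, the sequence $q_k$ is nonincreasing, and $q_{k+1}=\mathbb E\Phi(\Omega_k)$. We apply the three parts of the lemma in turn.

*First stage.* By (i) and Jensen's inequality,
$$
q_{k+1}\le\delta q_k+13q_k^{2/3}+5\le\big(\delta^{1/3}q_k^{1/3}+5\delta^{-2/3}\big)^3 .
$$
Taking cube roots gives a linear recursion. At $k_0=\lceil\log p/\log(1/\delta)\rceil$, it yields
$$
q_{k_0}^{1/3}\le(\delta^{k_0}p)^{1/3}+\frac{5\delta^{-2/3}}{1-\delta^{1/3}}\le26\,\delta^{-2/3}.
$$

*Second stage.* If $\delta\le1/100$, part (ii) gives $q_{k+1}\le10\delta+\sqrt\delta\,q_k$. Six steps lead to $q_{k_0+6}\le C_1\delta$, with $C_1$ universal. If $\delta>1/100$, a bound of this form already follows from the first stage.

*Third stage.* The function $q^2/(\delta+q)$ is convex. For $k\ge k_0+6$, part (iii) and Jensen's inequality therefore give
$$
\frac1{q_{k+1}}-\frac1{q_k}\ge\frac{q_k-q_{k+1}}{q_k^2}\ge\frac{c_0}{(1+C_1)\delta}.
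$$
Hence $q_k\le C_2\delta/j$ at $k=k_0+6+j$. The assumed sample size supplies this many blocks.

It remains to remove the prior. If $\operatorname{tr}\Omega_k\le1/2$, every eigenvalue of $J_1+\dots+J_k$ is at least $1$. The conditional mean squared error of OLS is then at most
$$
\operatorname{tr}(J_1+\dots+J_k)^{-1}\le2\operatorname{tr}\Omega_k .
$$
Otherwise, its capped loss is at most $4\le8\operatorname{tr}\Omega_k$. Thus $R(\hat\beta,P_x)\le8q_k\le8C_2\delta/j$. $\square$

### A.2. Proof of Theorem 2.2

We first construct a family that will also be used for Theorem 3.1. Let $p\ge2$, $0<\eta<1$, $\zeta>0$ and $p/K+\zeta\le1$. Define a random vector $\tilde x=(\tilde x_1,\tilde x_-)\in\mathbb R\times\mathbb R^{p-1}$ as follows, with all signs uniform.

- With probability $1/K$, $\tilde x=\pm\sqrt{\eta K}\,e_1$. Call this *level* $1$.
- For each $j=2,\dots,p$, with probability $1/K$, $\tilde x=\pm\sqrt K\,e_j$. Call this *level* $j$.
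- With probability $\zeta$, $\tilde x=\zeta^{-1/2}(\xi\sqrt{1-\eta},\sqrt\eta\,v)$. Here $\xi$ is a sign and $v$ is independent and uniform on the unit sphere of $\mathbb R^{p-1}$. Call such a point *special*.
- Otherwise, $\tilde x=0$.

This vector is centered, with second moment matrix
$$
\operatorname{diag}\Big(1,\;1+\tfrac{\eta}{p-1},\;\dots,\;1+\tfrac{\eta}{p-1}\Big).
$$
Its leverage is at most $\max\{K,1/\zeta\}$.

Let $P_u$ be the law of
$$
x=(\tilde x_1+u^t\tilde x_-,\ \tilde x_-).
$$
Invertible linear maps preserve leverage. The vector $\beta_u=r(1,-u)$ satisfies $x^t\beta_u=r\tilde x_1$, so $\|\beta_u\|_\Sigma=r$ under $P_u$.

**Lemma A.2.** *Consider $N$ draws. Let $U$ be the number of levels among $2,\dots,p$ that are not drawn, and let $V$ be the number of special points. Every predictor that uses at most $N$ observations and is not told $u$ satisfies*
$$
\sup_uR(f_T,P_u)\ge(1-\eta)\,\mathbb P(U>V).
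$$
*Moreover, $\mathbb EU=(p-1)(1-1/K)^N$, $\operatorname{Var}U\le\mathbb EU$ and $\mathbb EV=N\zeta$.*

*Proof.* The means are immediate. The variance bound holds because the indicators of missing levels are negatively correlated.

Draw $u\sim N(0,\tau^2I)$ and use the coefficient vector $\beta_u$. Reveal both $x_i$ and $\tilde x_i$ for all $N$ observations. The labels then contain no further information about $u$, since their law depends only on the $\tilde x_{i1}$.

Let $\Pi$ project onto the orthogonal complement of the span of the $\tilde x_{i,-}$. The posterior law of $u$ is Gaussian with covariance $\tau^2\Pi$. The span has dimension at most $p-1-U+V$, so $\Pi\ne0$ whenever $U>V$.

At a special test point, the target is $r\xi\sqrt{(1-\eta)/\zeta}$. The predictor sees $v$ and $\xi\sqrt{1-\eta}+\sqrt\eta\,u^tv$. Divide its prediction by $r\sqrt{(1-\eta)/\zeta}$ and clip the result to $[-1,1]$, obtaining a value $h$. Clipping reduces the error, and $(h-\xi)^2\le4$. Hence
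$$
\min\{L(f_T),4\}\ge(1-\eta)\,\mathbb E_{\xi,v}(h-\xi)^2 .
$$

Condition on the revealed data, the predictor's randomness and $v$. The observed scalar has one of two Gaussian laws, according to the sign $\xi$. Their means differ by at most $2$, and their common standard deviation is $\sqrt\eta\,\tau|\Pi v|$. Their total variation distance is thus at most $1/(\sqrt\eta\,\tau|\Pi v|)$.

This distance bounds $\mathbb E[\xi h]$. Since $(h-\xi)^2\ge1-2\xi h$, we obtain
$$
\sup_uR(f_T,P_u)\ge(1-\eta)\,\mathbb E\left(1-\frac{2}{\sqrt\eta\,\tau|\Pi v|}\right)_+ .
$$
If $\Pi\neq0$, then $\Pi v\ne0$ almost surely. Let $\tau\to\infty$. $\square$

To prove the theorem, fix $p,\delta,\sigma,r$, and take
$$
\eta=\frac1{10},\qquad\zeta=K^{-2},\qquad
n=\Big\lceil K\Big(1+\frac1{\log p}\Big)\log\frac1\delta\Big\rceil .
$$
We show that every sufficiently large $K$ works.

(a) The estimator (1) is equivariant under linear changes of coordinates. We may therefore compute its error using the standardized version of $\tilde x$.

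With probability at least $1-n\zeta$, no special point is drawn. On this event $X^tX$ is diagonal, and the entry of each observed level is at least $\eta K$. Each level is missed with probability $(1-1/K)^n$. The bias–variance decomposition with $\lambda=1$ gives
$$
R(\beta_\lambda,P_u)\le4n\zeta+(1-1/K)^n+\frac1{(\eta K)^2}+\frac{\sigma^2p}{r^2\eta K}.
$$
As $K\to\infty$, the right side tends to $\delta^{1+1/\log p}<\delta$.

(b) Let $N=\lfloor n(\log p-3)/\log(1/\delta)\rfloor$. Then $\lim N/K\le\log p-2$. Consequently
$$
\lim\mathbb EU\ge e^2(p-1)/p\ge7,\qquad \mathbb EV\to0.
$$
Chebyshev's inequality gives $\mathbb P(U=0)\le1/\mathbb EU$. The lower bound in Lemma A.2 is therefore at least $0.9\cdot6/7-o(1)$, which exceeds $1/2$ for large $K$. $\square$

### A.3. Proof of Proposition 2.1

Take $r=1$. For $\xi\sim N(0,\Omega)$, write $\ell(\Omega)=\mathbb E\|\xi\|$. This quantity is increasing in the positive semidefinite order. We use two standard facts.

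- Anderson's inequality: a centered Gaussian law gives at least as much mass to a symmetric convex set as to any translate of it.
- The mean $\ell(\Omega)$ is at most twice the median $M$ of $\|\xi\|$. Indeed, let $s$ be the largest standard deviation of a linear functional of dual norm one. Then $M\ge0.67s$, and Gaussian isoperimetry gives $\ell(\Omega)\le M+s/\sqrt{2\pi}$.

Draw $\beta\sim N(0,\Omega)$ and let $\rho=\max\{1,10\ell(\Omega)\}$. Rescale the assumed estimator to radius $\rho$, as in (3). By Markov's inequality, its error exceeds $\varepsilon\rho$ with probability at most $1/20+1/10$.

Let $\Omega'=(\Omega^{-1}+J)^{-1}$ be the posterior covariance. Anderson's inequality implies
$$
\mathbb E_X\,\mathbb P\big(\|N(0,\Omega')\|>\varepsilon\rho\mid X\big)\le0.15 .
$$
So with probability at least $0.7$ over $X$, the median of $\|N(0,\Omega')\|$ is at most $\varepsilon\rho$. On this event,
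$$
\ell(\Omega')\le2\varepsilon\max\{1,10\ell(\Omega)\}. \tag{6}
$$
A block satisfying (6) at least halves $\ell$ if $\ell>1/10$. Otherwise it brings $\ell$ down to at most $2\varepsilon$. No block increases $\ell$.

By John's theorem, choose coordinates in which $|\theta|/\sqrt p\le\|\theta\|\le|\theta|$. Start from $\Omega_0=pI$, so that $\ell(\Omega_0)\le p$. A binomial tail bound shows that after $C\log(2p)$ blocks, the posterior covariance $\Omega$ satisfies $\ell(\Omega)\le2\varepsilon$ with probability at least $39/40$.

On this event, $\lambda_{\max}(\Omega)\le(\pi/2)p\,\ell(\Omega)^2\le p/2$. The information in the data is therefore at least
$$
\Omega^{-1}-I/p\succeq\Omega^{-1}/2 .
$$
Given the design, the OLS error is a centered Gaussian vector with covariance at most $2\Omega$. Its expected norm is at most $3\varepsilon$. By Markov's inequality it exceeds $120\varepsilon$ with probability at most $1/40$. $\square$

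### A.4. Proof of Theorem 3.1

Write $N=n+m$.

**Part (a).** Apply Lemma A.2 with $\zeta=1/K$ and $\eta=1/p$. Since $K\ge p+1$, the family is well defined and lies in $\mathcal P_K$. We have
$$
\mathbb EU\ge(p-1)e^{-N/(K-1)}\ge p^\varepsilon/4,\qquad\mathbb EV\le\log p .
$$
Chebyshev's and Markov's inequalities, both applied at $\mathbb EU/2$, give
$$
\mathbb P(U\le V)\le\frac{4+2\log p}{\mathbb EU}\to0 .
$$
Hence $\liminf\mathcal R(n,m)\ge1$. Predicting zero has error $1$, with or without the cap.

**Part (b), lower bound.** Let $x=\pm\sqrt K e_j$ with probability $1/K$ for each $j$, and $x=0$ otherwise. Then $\Sigma=I$ and Assumption 1 holds.

Fix $0<\eta<1$, write $\nu_p=\sigma^2p/(r^2K)$, and use the prior $N(0,(1-\eta)r^2I/p)$. Its Bayes risk, divided by $r^2$, is at least
$$
(1-\eta)\,\mathbb E\frac{\nu_p}{\nu_p+D_n},\qquad D_n\sim\text{Binomial}(n,1/K).
$$
This tends to $(1-\eta)F(\kappa,\nu)$.

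For an estimator with values in $B_r$, parameters outside $B_r$ contribute at most $4\mathbb E[|\beta|^2;|\beta|>r]=o(r^2)$ to its average risk. Letting $\eta\to0$ gives $\liminf\mathcal R(n,\infty)\ge F(\kappa,\nu)$.

**Part (b), upper bound.** Fix $\eta>0$ and put $K'=(1+\eta)K$. We construct a predictor and bound its uncapped error.

*Step 1: pooling the covariates.* Given $x_0$, list it together with the $N$ training covariates in a uniformly random order. Call the resulting pool $x_{(1)},\dots,x_{(M)}$, where $M=N+1$.

Conditionally on the ordered pool, the set $\mathcal I$ of labeled positions is a uniform subset of size $n$. The position of $x_0$ is uniform outside $\mathcal I$.

Let $\widehat\Sigma=M^{-1}\sum_ix_{(i)}x_{(i)}^t$. Working in its range, set
$$
v_i=\widehat\Sigma^{-1/2}x_{(i)},\qquad\theta=\widehat\Sigma^{1/2}\beta.
$$
Then $v_i^t\theta=x_{(i)}^t\beta$. Split the identity as $I=\Gamma+B$, where
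$$
\Gamma=\frac1M\sum_{|v_i|^2\le K'}v_iv_i^t,\qquad B=\frac1M\sum_{|v_i|^2>K'}v_iv_i^t .
$$
Let $V_{\mathcal I}$ have rows $v_i^t$ for $i\in\mathcal I$, and put $J_{\mathcal I}=V_{\mathcal I}^tV_{\mathcal I}/\sigma^2$.

*Step 2: a bound for all Gaussian priors.* For $D\sim\text{Poisson}(n/K')$, define
$$
\varphi(\omega)=\mathbb E\frac{\omega}{1+\omega K'D/\sigma^2}.
$$
This function is increasing and concave, with $\varphi(0)=0$. Its tangent at $r^2/p$ gives numbers $b_0,w_0\ge0$ such that
$$
\varphi(\omega)\le b_0\omega+\frac{w_0}p,\qquad
b_0r^2+w_0=r^2F\Big(\frac n{K'},\frac{\sigma^2p}{r^2K'}\Big). \tag{7}
$$
We claim that, for every pool and every $\Omega\succ0$,
$$
\mathbb E_{\mathcal I}\operatorname{tr}(\Omega^{-1}+J_{\mathcal I})^{-1}\le\operatorname{tr}\big[\Omega(b_0I+B)\big]+w_0 . \tag{8}
$$

The expectation of a convex function of a sample sum is no larger without replacement than with replacement ([13]; see [12] for matrices). It thus suffices to prove (8) for $J=\sigma^{-2}\sum_{k=1}^nv_{i_k}v_{i_k}^t$, with independent uniform indices $i_k$.

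For $s>0$, let $\chi_s=(1-e^{-sK'/\sigma^2})/K'$. If $|v|^2\le K'$, then $e^{-svv^t/\sigma^2}\preceq I-\chi_svv^t$. For any other $v$, this exponential is at most $I$. Using $\log A\preceq A-I$, we get
$$
\log\mathbb Ee^{-sv_{i_1}v_{i_1}^t/\sigma^2}\preceq-\chi_s\Gamma .
$$

For a fixed symmetric $H$ and independent symmetric matrices $Y_k$, Lieb's theorem gives [21, Section 3]
$$
\mathbb E\operatorname{tr}\exp\Big(H+\sum_kY_k\Big)\le\operatorname{tr}\exp\Big(H+\sum_k\log\mathbb Ee^{Y_k}\Big).
$$
Combining this with the Golden–Thompson inequality $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$ yields
$$
\mathbb E\operatorname{tr}e^{-s(\Omega^{-1}+J)}
\le\operatorname{tr}\big[e^{-s\Omega^{-1}}e^{-n\chi_s\Gamma}\big]
\le\operatorname{tr}\big[e^{-s\Omega^{-1}}(e^{-n\chi_s}I+B)\big].
$$
The last step uses $e^{-\alpha z}\le e^{-\alpha}+1-z$ for $\alpha\ge0$ and $0\le z\le1$.

Now $e^{-n\chi_s}=\mathbb Ee^{-sK'D/\sigma^2}$. Integrating over $s\in(0,\infty)$ bounds the left side of (8) by $\sum_j\varphi(\omega_j)+\operatorname{tr}(\Omega B)$, where $\omega_j$ are the eigenvalues of $\Omega$. There are at most $p$ of them, so (7) proves (8).

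*Step 3: one estimator for all $\theta$.* For a collection of matrices $A=(A_{\mathcal I})$, put
$$
H(A)=\mathbb E_{\mathcal I}(A_{\mathcal I}V_{\mathcal I}-I)^t(A_{\mathcal I}V_{\mathcal I}-I),
\qquad
W(A)=\sigma^2\mathbb E_{\mathcal I}\operatorname{tr}(A_{\mathcal I}A_{\mathcal I}^t).
$$
Given the pool, $A_{\mathcal I}Y_{\mathcal I}$ estimates $\theta$ with mean squared error $\theta^tH(A)\theta+W(A)$.

Consider the set of pairs $(H,w)$ such that $H\succeq H(A)$ and $w\ge W(A)$ for some $A$. It is convex. It is also closed, because a bound on $W(A)$ bounds $A$.

Suppose that it does not contain $(b_0I+B,w_0)$. Strict separation then gives $\Omega\succeq0$ and $\gamma\ge0$ with
$$
\inf_A\{\operatorname{tr}[\Omega H(A)]+\gamma W(A)\}>\operatorname{tr}[\Omega(b_0I+B)]+\gamma w_0 .
$$
Increasing $\Omega$ and $\gamma$ slightly preserves this inequality. After rescaling, we may assume $\Omega\succ0$ and $\gamma=1$. The infimum is then the Gaussian Bayes risk on the left of (8), which is a contradiction.

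Hence some $A$ satisfies
$$
H(A)\preceq b_0I+B,\qquad W(A)\le w_0 .
$$
Choose the unique such $A$ that minimizes $W$; it is a measurable function of the pool. Predict $v_{i_0}^tA_{\mathcal I}Y_{\mathcal I}$, where $i_0$ is the position of $x_0$.

Averaging over $i_0\notin\mathcal I$ bounds the mean squared prediction error by
$$
\frac M{M-n}\,\mathbb E\big[b_0|\theta|^2+w_0+\theta^tB\theta\big].
$$
Here $\mathbb E|\theta|^2=\|\beta\|_\Sigma^2\le r^2$. By exchangeability,
$$
\mathbb E[\theta^tB\theta]=\mathbb E\big[(x_0^t\beta)^2;\,|v_{i_0}|^2>K'\big]\le r^2\pi_p,
$$
where $\pi_p$ is the supremum of $\mathbb P(|v_{i_0}|^2>K'\mid x_0=x)$ over $P_x\in\mathcal P_K$ and $x^t\Sigma^{-1}x\le K$. Thus
$$
\mathbb EL(f_T)\le\frac M{M-n}\left[F\Big(\frac n{K'},\frac{\sigma^2p}{r^2K'}\Big)+\pi_p\right]. \tag{9}
$$

*Step 4: the test point rarely has large empirical leverage.* Use coordinates in which $\Sigma=I$. Let $\Sigma_N$ be the second moment matrix of the $N$ training covariates. The matrix Chernoff inequality [21, Theorem 1.1] states that, for $0<c<1$,
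$$
\mathbb P(\lambda_{\min}(\Sigma_N)\le c)\le p\exp\Big(-\frac NK(1-c+c\log c)\Big).
$$
Choose $c=c(\varepsilon)$ so that $(1+\varepsilon)(1-c+c\log c)=1+\varepsilon/2$. For $N\ge(1+\varepsilon)K\log p$, we obtain
$$
\mathbb P(\lambda_{\min}(\Sigma_N)\le c)\le p^{-\varepsilon/2}. \tag{10}
$$

Fix $x$ with $|x|^2\le K$. Outside the event in (10),
$$
x^t\Sigma_N^{-1}x=|x|^2+x^t\Sigma_N^{-1}(I-\Sigma_N)x\le K+\frac{\sqrt K}c\,|(\Sigma_N-I)x| .
$$
Independence and Assumption 1 give $\mathbb E|(\Sigma_N-I)x|^2\le K^2/N$. Also $\widehat\Sigma\succeq(N/M)\Sigma_N$, so $|v_{i_0}|^2\le(M/N)\,x_0^t\Sigma_N^{-1}x_0$. For large $p$, Chebyshev's inequality yields
$$
\pi_p\le p^{-\varepsilon/2}+\frac{4K}{c^2\eta^2N}\to0 .
$$

Finally, $n/M\to0$. By (9),
$$
\limsup\mathcal R(n,m)\le F\Big(\frac\kappa{1+\eta},\frac\nu{1+\eta}\Big).
$$
Letting $\eta\to0$ completes the proof. $\square$

### A.5. Proofs of Theorem 3.2 and Proposition 3.1

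Throughout, use coordinates in which $\Sigma=I$.

*Theorem 3.2.* By (10), $Z^tZ/m\succeq cI$ with probability at least $1-p^{-\varepsilon/2}$. On this event, the objective defining $\beta^Z$ is $\lambda ac$-strongly convex.

By the optimality of $\beta^\infty$, this objective has the subgradient $\lambda d$ at $\beta^\infty$, where
$$
d=\frac1m\sum_{i=1}^mg(z_i^t\beta^\infty)z_i-\mathbb E_x[g(x^t\beta^\infty)x].
$$
Hence $|\beta^Z-\beta^\infty|\le|d|/(ac)$.

The matrix $Z$ is independent of $\beta^\infty$, and $|g(s)|\le b|s|$. Therefore
$$
\mathbb E[|d|^2\mid X,Y]\le\frac{Kb^2|\beta^\infty|^2}m\le\frac{b^2|\beta^\infty|^2}{\log p}.
$$
Markov's inequality gives the result. $\square$

*Proposition 3.1(a).* Given $X$, the squared bias of $\beta_\lambda$ is at most
$$
\lambda\beta^t(X^tX+\lambda I)^{-1}\beta=\min_{w\in\mathbb R^n}\big\{|\beta-X^tw|^2+\lambda|w|^2\big\}.
$$
We choose $w$ by the randomized Kaczmarz iteration [20]. Set
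$$
d_0=\beta,\qquad w_i=x_i^td_{i-1}/K,\qquad d_i=d_{i-1}-w_ix_i.
$$
Then $|d_i|^2\le|d_{i-1}|^2-Kw_i^2$, and $\mathbb E[Kw_i^2\mid d_{i-1}]=|d_{i-1}|^2/K$. It follows that $\mathbb E|d_n|^2\le e^{-n/K}r^2$ and $|w|^2\le r^2/K$.

The variance is
$$
\sigma^2\operatorname{tr}\big[X^tX(X^tX+\lambda I)^{-2}\big]\le\frac{\sigma^2p}{4\lambda}.
$$
The uncapped relative error is thus at most $e^{-n/K}+\lambda/K+\sigma^2p/(4\lambda r^2)$. Substitute the stated value of $\lambda$. $\square$

*Proposition 3.1(b).* The objective is $a$-strongly convex, and its gradient at $\beta$ is $\mathbb E[xy]-X^tY/n$. Therefore
$$
a^2\,\mathbb E|\beta^\infty-\beta|^2\le\frac{\mathbb E[y^2|x|^2]}n\le\frac{b^2r^2K+\sigma^2p}n. \qquad\square
$$
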